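\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{enumerate}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Neg}{neg}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[A Sharp Threshold for the Tracy--Widom Law]
{A Sharp Threshold for the Tracy--Widom Law in Gaussian Ensembles with Long-Range Correlations}
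\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest eigenvalues of matrices obtained by symmetrizing a stationary Gaussian field on the discrete torus. The spectral density is positive and has an isotropic singularity $|k|^{\alpha-2}$, with a matching gradient bound, where $1<\alpha<2$. This corresponds to non-summable correlations of order $|x|^{-\alpha}$. We find a threshold $\alpha_c\approx1.308$, the root of an equation in Gamma functions. For $\alpha>\alpha_c$, every such ensemble has Tracy--Widom edge statistics. For each $\alpha<\alpha_c$, some do not. Under a stability condition, which holds for the fractional Gaussian field with $\alpha\le1.1$, the largest eigenvalues fluctuate on the scale $N^{-\chi+o(1)}$ with an explicit $\chi(\alpha)<1/2$, and they converge to a new point process that depends on the spectral density only through $\alpha$. Added white noise restores the Tracy--Widom law once its variance exceeds a critical value. The borderline cases are not treated.
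\end{abstract}
\keywords{random matrix, correlated entries, Tracy--Widom law, local law, fractional Gaussian field}
\subjclass[2020]{60B20}
\maketitle

\section{Introduction}

The Tracy--Widom law \cite{TW} describes the largest eigenvalue of a large random matrix, which fluctuates on the scale $N^{-2/3}$ around the edge of the limiting spectrum. For Wigner matrices it was proved in \cite{So}, and the exact condition on the tails of the entries is known \cite{LY}. It is natural to look for an equally exact condition on the \emph{correlations} between the entries.

Suppose that the correlation of two entries at distance $|x|$ decays like $|x|^{-\alpha}$. Global laws need very little decay \cite{BMP,CHS}. Local laws were proved in \cite{AEK1} for translation invariant Gaussian entries, and in \cite{EKS,EHR} for general entries. The Tracy--Widom law for correlated entries was established in \cite{AC,AEKS}. None of these local results allows $\alpha<2$. In the range they cover, the limiting density vanishes like a square root at the edge, see also \cite{AEK2}.

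A much slower decay is admitted by Fleermann, Kirsch and Kriecherbauer \cite{FKK}, following the global law of \cite{HKW}. Their entries are independent given a mixing variable, and they prove a local semicircle law when the $\ell$-point correlations are of order $N^{-\ell/2}$, the rate of the critical Curie--Weiss model. For entries at distance of order $N$, this rate corresponds to $\alpha=1$. The same value appears in the physics literature as the point at which the limiting spectrum becomes bounded \cite{SM,OSM}; see \cite{HK} for a related model with independent rows. Thus the whole interval $1<\alpha<2$ is open, and one might expect the Tracy--Widom law to break down at one of its endpoints.

In this paper we show that, for Gaussian fields on the torus with asymptotically isotropic correlations (Definition~\ref{def:ens}), it breaks down at neither. The threshold is the number $\alpha_c=1+2\gamma_c\approx1.308$ determined by
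\begin{equation}\label{eq:ac}
\gamma_c\,\Gamma\Big(\frac14-\frac{\gamma_c}2\Big)^2=2^{1+\gamma_c}\sqrt\pi\;\Gamma(1-\gamma_c),\qquad 0<\gamma_c<\tfrac12.
\end{equation}
For $\alpha>\alpha_c$, all our ensembles obey the Tracy--Widom law. For every $\alpha<\alpha_c$ there is a second phase, which we call \emph{anomalous}. In this phase the largest eigenvalues fluctuate on a scale $N^{-\chi+o(1)}$ with $\chi=\chi(\alpha)<1/2$, and they converge to a point process which is the same for all anomalous ensembles with the given $\alpha$. Edges without square root behavior are known for Wigner matrices deformed by a diagonal potential, where the exponent is inherited from the potential \cite{LS2}. Our matrices are centered, and the exponent is generated by the correlations.

The reason for the threshold is the following. At the edge, the solution of the self-consistent equation either stays bounded or blows up at frequency zero. There is only one possible blow-up profile, and a sharp Hardy inequality shows that it is unstable when $\alpha>\alpha_c$. This parallels the critical exponent of Joseph and Lundgren for semilinear elliptic equations \cite{JL}, and we borrow the use of minimal and singular stable solutions from Brezis and V\'azquez \cite{BV}. For the Tracy--Widom law we condition on the correlated part of the field, in the spirit of \cite{FKK}. The anomalous phase needs a new tool, a local law whose errors do not depend on the dimension (Theorem~\ref{thm:local}). Its proof uses a matrix-valued version of the random characteristics of \cite{SW}.

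Section 2 contains the definitions and the main results. In Section 3 we determine which phases occur. Section 4 proves the local law, and Sections 5 and 6 apply it to the two phases.

\section{Setup and Main Results}

\subsection{Ensembles with long-range correlations}

Throughout, $1<\alpha<2$ and
\[
\gamma:=\frac{\alpha-1}2\in(0,\tfrac12),\qquad f_\infty(p,q):=(p^2+q^2)^{\gamma-1/2}.
\]
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the function $f$ below. The symbol $\preceq$ denotes the order of symmetric matrices, $\Neg(M)$ is the number of negative eigenvalues of $M$, and $P_k$ is the projection onto the coordinates $j\le k$. Products and quotients of vectors are taken entrywise. For a function $v$ on $(0,1]$ we set $v_j:=v(j/N)$.

\begin{definition}\label{def:ens}
A function $f:[0,1]^2\setminus\{0\}\to(0,\infty)$ is called \emph{$\alpha$-admissible} if it is symmetric and locally Lipschitz, $f/f_\infty\to1$ at the origin, and $|\nabla f(p,q)|\lesssim(p+q)^{2\gamma-2}$. Let $X$ be the centered Gaussian field on $(\Z/N\Z)^2$ with
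\begin{equation}\label{eq:cov}
\E X(y)X(y+x)=\frac1{N^2}\sum_{-N/2<a,b\le N/2}f\Big(\frac{2|a|}N,\frac{2|b|}N\Big)e^{2\pi i(ax_1+bx_2)/N},
\end{equation}
where $f(0,0)$ is read as $f(1/N,1/N)$. We view $X$ as a matrix and call
\[
H=H_N:=\frac{X+X^T}{\sqrt{2N}}
\]
the \emph{ensemble with spectral density $f$}. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$.
\end{definition}

Note that $f(p,q)\asymp(p+q)^{2\gamma-1}$. Adding independent Gaussian white noise of variance $w$ to $X$ replaces $f$ by $f+w$, which is again admissible. The average of all entries of $X$ has variance of order $N^{-\alpha}$, below the order $N^{-1}$ allowed in \cite{FKK}.

\begin{example}\label{ex:fgf}
The \emph{fractional Gaussian field}, whose covariance is a power of the lattice Laplacian, is given by $f(p,q)=f_\infty(s(p),s(q))$ with $s(p)=\frac2\pi\sin\frac{\pi p}2$. The limit of \eqref{eq:cov} as $N\to\infty$ is then asymptotic to a multiple of $|x|^{-\alpha}$.
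\end{example}

As in \cite{AEK1}, we work in the Fourier basis. Let $(Kv)(p):=\int_0^1f(p,q)v(q)\,dq$.

\begin{lemma}\label{lem:fourier}
Set $p_j:=2\lfloor j/2\rfloor/N$ and $S_{jl}:=f(p_j,p_l)/N\asymp N^{-2\gamma}(j+l)^{2\gamma-1}$. In a deterministic orthonormal basis,
\begin{equation}\label{eq:H}
H_{jl}=\sqrt{(1+\delta_{jl})S_{jl}}\;g_{jl},\qquad 1\le j\le l\le N,
\end{equation}
with independent standard Gaussian $g_{jl}$. Further, if $|v(q)|+q|v'(q)|\le1$ on $(0,1]$, then
\begin{equation}\label{eq:riemann}
|(Sv)_j-(Kv)(j/N)|\lesssim e_j:=N^{-2\gamma}j^{2\gamma-1}\log(2j).
\end{equation}
\end{lemma}
\begin{proof}
The tensor products of discrete sine and cosine vectors are eigenvectors of the covariance \eqref{eq:cov}, with eigenvalues $f(p_j,p_l)$. This gives \eqref{eq:H}. The integral of $f(j/N,q)v(q)$ over $[(l-1)/N,l/N]$ differs from $S_{jl}v_l$ by $O(S_{jl}/l)$. Summation over $l$ gives \eqref{eq:riemann}.
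\end{proof}

\subsection{The self-consistent equation and stochastic domination}

For real $E$ above the spectrum, the diagonal of $(E-H)^{-1}$ should be close to a positive solution of
\begin{equation}\label{eq:qve}
\frac1n+Kn=E.
\end{equation}
Following Lehner's formula \cite{Le}, we define the edge by
\[
E_+:=\inf\Big\{\max_{[0,1]}\Big(\frac1n+Kn\Big):n\in C[0,1],\ n>0\Big\}.
\]
Since $f(p,q)\lesssim q^{2\gamma-1}$, the map $p\mapsto f(p,\cdot)$ is continuous in $L^1$, and $K$ is compact on $C[0,1]$. It is also a Hilbert--Schmidt operator on $L^2[0,1]$. Norms and inner products of functions and integral operators always refer to $L^2$.

\begin{lemma}\label{lem:edge}
For $E>E_+$, equation \eqref{eq:qve} has a smallest positive solution $m_E$, which is continuous on $[0,1]$. As $E\searrow E_+$, it increases to a solution $m=m_{E_+}$ on $(0,1]$. For $E\ge E_+$, the function $u_E:=1/m_E$ is continuous on $[0,1]$ and, uniformly in $E$,
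\begin{equation}\label{eq:u}
u_E(p)\asymp u_E(0)+p^\gamma,\qquad|u_E'(p)|\lesssim p^{\gamma-1}.
\end{equation}
The operator $F$ with kernel $m(p)f(p,q)m(q)$ satisfies $\norm F\le1$.
\end{lemma}
\begin{proof}
The iteration $n\mapsto1/(E-Kn)$, started at $0$, is increasing and stays below every positive $\bar n$ with $1/\bar n+K\bar n\le E$. Its limit is $m_E$. For $E>E'>E_+$, the positive function $d=m_{E'}-m_E$ satisfies
\[
Kd<E-E'+Kd=\frac d{m_Em_{E'}}\le\frac d{m_E^2}.
\]
The Schur test with the weight $d/m_E$ gives $\norm{m_EKm_E}\le1$. Hence $\norm F\le1$ by monotone convergence. Testing $F$ with the indicator of $[p/2,p]$ yields
\begin{equation}\label{eq:dyadic}
\int_{p/2}^pm\lesssim p^{1-\gamma}.
\end{equation}
Summing over dyadic intervals, we see that $u_E=E-Km_E$ is continuous on $[0,1]$ and that $|u_E'(p)|\lesssim\int_0^1(p+q)^{2\gamma-2}m(q)\,dq\lesssim p^{\gamma-1}$. This derivative bound in turn gives
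\[
\int_{p/2}^pm_E\gtrsim p^{1-\gamma}\log\Big(1+\frac{p^\gamma}{u_E(p)}\Big).
\]
By \eqref{eq:dyadic}, $u_E(p)\gtrsim p^\gamma$. Together with $|u_E(p)-u_E(0)|\lesssim p^\gamma$, this proves \eqref{eq:u}.
\end{proof}

\begin{definition}
Write $u:=u_{E_+}$. We call $f$ \emph{regular} if $u(0)>0$, that is, if $m$ is bounded. We call $f$ \emph{anomalous} if $\norm F<1$, and in this case we set $\varphi:=(1-F)^{-1}m$.
\end{definition}

The two cases exclude each other, see Lemma~\ref{lem:norm}. We will use stochastic domination as in \cite{FKK}, except that the large parameter need not be the dimension.

\begin{definition}
For random variables depending on a parameter $J\ge1$, we write $Y\prec Z$ if for all $\epsilon,D>0$ we have $\Prob(|Y|>J^\epsilon Z)\le C_{\epsilon,D}J^{-D}$, uniformly in all other parameters. An event holds \emph{with overwhelming probability} if it fails with probability $O(J^{-D})$ for every $D$.
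\end{definition}

\subsection{Main Results}

For $\gamma<\beta<1-\gamma$, define
\begin{equation}\label{eq:Psi}
\Psi(\beta):=\frac{\gamma\,\Gamma\big(\frac{\beta-\gamma}2\big)\Gamma\big(\frac{1-\beta-\gamma}2\big)}{2^{1+\gamma}\sqrt\pi\;\Gamma(1-\gamma)}.
\end{equation}
This function is strictly convex and symmetric about $1/2$, and it diverges at both endpoints. As a function of $\gamma$, the minimum $\Psi(1/2)$ increases from $0$ to $\infty$, because its logarithmic derivative exceeds $1/\gamma-\log2$. So \eqref{eq:ac} has a unique root, and $\Psi(1/2)<1$ exactly when $\alpha<\alpha_c$. In that case we define $\chi=\chi(\alpha)$ by
\[
\Psi(\chi)=1,\qquad\gamma<\chi<\tfrac12.
\]

\begin{theorem}[Tracy--Widom phase]\label{thm:TW}
Let $f$ be $\alpha$-admissible and regular. Then there is a $\sigma>0$ such that for every $k$ the vector
\[
\big(\sigma^{-1}N^{2/3}(\lambda_j-E_+)\big)_{j\le k}
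\]
converges in distribution to the joint Tracy--Widom law of the $k$ largest eigenvalues of the GOE.

The same holds if $X$ is replaced by $X'+\sqrt t\,\xi$, where $0<t<\min f$, the field $X'$ is Gaussian with spectral density $f-t$, and $\xi$ is an independent array of i.i.d.\ variables with mean $0$, variance $1$ and finite moments of all orders.
\end{theorem}

\begin{theorem}[Anomalous phase]\label{thm:anom}
Let $f$ be $\alpha$-admissible and anomalous. Then $\alpha<\alpha_c$, and
\[
a_N:=1/\varphi(1/N)=N^{-\chi+o(1)}.
\]
There are real random variables $\Lambda_1\ge\Lambda_2\ge\dots$, whose joint law depends on $f$ only through $\alpha$, such that for every $k$
\[
\big(a_N^{-1}(\lambda_j-E_+)\big)_{j\le k}\longrightarrow(\Lambda_j)_{j\le k}\qquad\text{in distribution.}
\]
The law of each $\Lambda_j$ has no atoms, and almost surely $\Lambda_j=-j^{\chi+o(1)}$ as $j\to\infty$.
\end{theorem}

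At the edge of the GOE, the $j$-th point is of order $-j^{2/3}$. Hence no change of centering or scale turns $(\Lambda_j)$ into the Tracy--Widom process. The next theorem tells us which phase occurs.

\begin{theorem}[Threshold]\label{thm:threshold}\leavevmode
\begin{enumerate}[i)]
\item If $\alpha_c<\alpha<2$, then every $\alpha$-admissible $f$ is regular.
\item For every $1<\alpha<\alpha_c$ there is an anomalous $\alpha$-admissible $f$. The fractional Gaussian field is anomalous for $1<\alpha\le1.1$.
\item Let $f$ be anomalous and $w_c:=1/\langle m,\varphi\rangle$. Then $f+w$ is anomalous for $0\le w<w_c$ and regular for $w>w_c$.
\end{enumerate}
\end{theorem}

\begin{remark}
The only admissible densities not covered are those with $u(0)=0$ and $\norm F=1$. They can occur only for $\alpha\le\alpha_c$. The value of $\alpha_c$ is computed from the isotropic singularity $f_\infty$, and the law of $(\Lambda_j)$ refers to the torus and to our convention for $f(0,0)$. We construct this law as a limit of finite Gaussian matrices and have no closed formula for it. Apart from the noise in Theorem~\ref{thm:TW}, we make no claim about non-Gaussian fields.
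\end{remark}

\section{Proof of Theorem~\ref{thm:threshold}}

Define $c_\gamma>0$ by
\begin{equation}\label{eq:c}
c_\gamma^2:=\int_0^\infty\big(f_\infty(0,q)-f_\infty(1,q)\big)q^{-\gamma}\,dq=\frac{2^\gamma\sqrt\pi\,\Gamma(1-\gamma)}{\gamma\,\Gamma(\frac12-\gamma)}.
\end{equation}
To evaluate the integral, substitute $y=q^{-2}$, integrate by parts and use the duplication formula. Let $F_\infty$ be the operator on $(0,\infty)$ with kernel $c_\gamma^{-2}(pq)^{-\gamma}f_\infty(p,q)$. Another Beta integral gives
\begin{equation}\label{eq:mellin}
F_\infty p^{-\beta}=\Psi(\beta)p^{-\beta},\qquad\gamma<\beta<1-\gamma,
\end{equation}
and the integral diverges for all other $\beta$. The kernel is homogeneous of degree $-1$, so $\norm{F_\infty}=\Psi(1/2)$ by \cite[Theorem 319]{HLP}. We first show that only one blow-up profile is possible.

\begin{lemma}\label{lem:liouville}
Let $r_i\to0$ and $E_i\ge E_+$ with $u_{E_i}(0)=o(r_i^\gamma)$. Then $r_i^{-\gamma}u_{E_i}(r_ip)\to c_\gamma p^\gamma$ locally uniformly on $(0,\infty)$. In particular, if $u(0)=0$, then $u(p)\sim c_\gamma p^\gamma$ as $p\to0$.
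\end{lemma}
\begin{proof}
We have
\[
u_E(p)-u_E(0)=\int_0^1\big(f(0,q)-f(p,q)\big)m_E(q)\,dq,
\]
and the integrand is $O(q^{\gamma-1}\min(1,p/q))$. By \eqref{eq:u} the rescaled functions are precompact. By dominated convergence, every limit has the form $c_\gamma p^\gamma y(p)$, where
\begin{equation}\label{eq:y}
C^{-1}\le y\le C,\qquad|y'(p)|\le\frac Cp,\qquad y(p)=\int_0^\infty\frac{f_\infty(0,q)-f_\infty(p,q)}{c_\gamma^2(pq)^\gamma}\,\frac{dq}{y(q)}.
\end{equation}
By \eqref{eq:c}, the first factor of the integrand is a strictly positive probability density in $q$.

The set of all functions satisfying \eqref{eq:y} is compact and invariant under dilations. Let $y_+$ and $y_-$ be the largest and smallest values of $y(1)$ on this set. Then $y_-\le y\le y_+$ for all its members, so the equation gives $y_+\le1/y_-$ and $y_-\ge1/y_+$. Hence $y_+=1/y_-$. By the equation again, a member with $y(1)=y_+$ must be identically $y_-$. Therefore $y_+=y_-=1$.
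\end{proof}

\begin{lemma}\label{lem:norm}
If $f$ is regular, then $\norm F=1$. Otherwise, $\norm F\ge\Psi(1/2)$.
\end{lemma}
\begin{proof}
Suppose that $f$ is regular and $\norm F<1$. By the Fredholm alternative, $\varphi$ is continuous on $[0,1]$. Then $n=m(1+\epsilon\varphi)$ satisfies $1/n+Kn=E_+-\epsilon+O(\epsilon^2)$, which contradicts the definition of $E_+$. If $u(0)=0$, then $rF(rp,rq)\to F_\infty(p,q)$ as $r\to0$ by Lemma~\ref{lem:liouville}. Dilations preserve the norm, so Fatou's lemma gives $\norm F\ge\norm{F_\infty}$.
\end{proof}

The next lemma identifies the edge from a singular stable solution, as in \cite{BV}.

\begin{lemma}\label{lem:compare}
Let $\bar m$ be a positive continuous solution of $1/\bar m+K\bar m=\bar E$ on $(0,1]$, with $\bar m(0+)=\infty$ and $\norm{\bar mK\bar m}\le1$. Then $\bar E=E_+$ and $m\le\bar m$.
\end{lemma}
\begin{proof}
The test functions $\min(\bar m,1/\epsilon)$ show that $E_+\le\bar E$. Suppose that $E_+<E<\bar E$, and set $d=(\bar m-m_E)_+$. This function does not vanish identically, since $m_E$ is bounded. Where $d>0$,
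\[
\frac d{\bar m^2}\le\frac1{m_E}-\frac1{\bar m}=E-\bar E+K(\bar m-m_E)<Kd.
\]
Thus $\norm{d/\bar m}^2<\langle d,Kd\rangle$, contrary to $\norm{\bar mK\bar m}\le1$. So $\bar E=E_+$. The iteration in Lemma~\ref{lem:edge} gives $m_E\le\bar m$ for $E>\bar E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Statement i) follows from Lemma~\ref{lem:norm}, because $\norm F\le1<\Psi(1/2)$.

To show ii), set
\[
f(p,q):=f_\infty(p,q)-g(p)-g(q),\qquad g(p):=(1-\gamma)\int_1^\infty\big(f_\infty(0,q)-f_\infty(p,q)\big)q^{-\gamma}\,dq.
\]
The function $g$ is smooth, and $0\le g(p)\le p^2/4$ since $f_\infty(0,q)-f_\infty(p,q)\le\frac12p^2q^{2\gamma-3}$. Hence $f\ge2^{-1/2}-1/2>0$, and $f$ is admissible. For $\bar m(p)=p^{-\gamma}/c_\gamma$, equation \eqref{eq:c} yields
\[
\int_0^1f_\infty(p,q)\bar m(q)\,dq=\frac1{\gamma c_\gamma}-c_\gamma p^\gamma+g(p)\int_0^1\bar m.
\]
Therefore $1/\bar m+K\bar m$ is constant. As $f\le f_\infty$, we have $\norm{\bar mK\bar m}\le\Psi(1/2)<1$. Lemma~\ref{lem:compare} gives $m\le\bar m$, so $\norm F<1$.

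For the fractional Gaussian field, $f(p,q)$ decreases in $p$, and so does $m$. Using $s'\le1$, we find
\[
\frac1{m(p)}\ge u(p)-u(0)\ge m(p)\int_0^p\big(s(q)^{2\gamma-1}-s(p)^{2\gamma-1}\big)dq\ge m(p)\frac{1-2\gamma}{2\gamma}s(p)^{2\gamma}.
\]
Since $s(p)\ge2p/\pi$, the kernel of $F$ is at most $\frac{\pi\gamma}{1-2\gamma}(pq)^{-\gamma}\max(p,q)^{2\gamma-1}$. The Schur test with the weight $p^{-1/2}$ gives $\norm F\le4\pi\gamma/(1-2\gamma)^2$, which is less than $1$ for $\gamma\le0.05$.

For iii), note that $m$ solves \eqref{eq:qve} for the density $f+w$, at the energy $E_++w\int m$. The operator $F+w\,m\langle m,\cdot\rangle$ has norm less than $1$ for $w<w_c$, and greater than $1$ for $w>w_c$. In the first case, Lemma~\ref{lem:compare} shows that $f+w$ is anomalous. In the second case, suppose that the edge solution $\bar m$ for $f+w$ is unbounded. It also solves \eqref{eq:qve} for the density $f$, and $\norm{\bar mK\bar m}\le1$. So $\bar m\ge m$ by Lemma~\ref{lem:compare}. Then the kernel $\bar m(p)(f(p,q)+w)\bar m(q)$ has norm greater than $1$, contrary to Lemma~\ref{lem:edge}.
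\end{proof}

\section{A Dimension-Free Local Law}

Fix constants $\theta\in(0,1)$ and $a>0$. Let $h\in(0,\infty)^N$, and let $b$ be a symmetric $N\times N$ matrix with nonnegative entries. We assume that for some $J\ge1$,
\begin{equation}\label{eq:data}
\sum_lb_{jl}h_l^2\le\theta,\qquad h_j\lesssim(1+j/J)^{-a},\qquad b_{jl}\lesssim(J+j+l)^{-a}.
\end{equation}
Let $B$ be symmetric, with independent centered Gaussian entries of variances $(1+\delta_{jl})b_{jl}$, and set
\[
A:=\diag(1/h+bh)-B.
\]
Denote by $A_L$ the $L\times L$ matrix built in the same way from the first $L$ coordinates of $h$, $b$ and $B$. There is no relation between $J$ and $N$, and no bound on $bh$ is assumed.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:data}. The following holds with constants independent of $N$ and $J$.
\begin{enumerate}[i)]
\item $A$ is positive definite with overwhelming probability, and
\[
\norm{A^{-1}}\prec1,\qquad(A^{-1})_{jj}-h_j\prec J^{-a/3}.
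\]
\item Let $N\to\infty$ with $J$ fixed, and suppose that $\liminf_Nb_{jj}>0$ for each $j$. Let $Y$ be deterministic and diagonal with $|Y_{jj}|\lesssim(1+j/J)^{-a}$, and let $Y_L$ be its leading $L\times L$ block. Then
\[
\limsup_{L\to\infty}\limsup_{N\to\infty}\Prob\big(\Neg(A-Y)\ne\Neg(A_L-Y_L)\big)\lesssim1/J.
\]
\end{enumerate}
\end{theorem}

For ii) we need to know that the number of negative eigenvalues is insensitive to small perturbations.

\begin{lemma}\label{lem:jump}
Let $M$ be symmetric with independent entries on and above the diagonal. Suppose that $M_{11},\dots,M_{kk}$ are Gaussian with variances at least $v>0$. For any random matrix $T$, any $C_0>0$ and $0<\varrho<1/4$,
\[
\Prob\big(0\preceq T\preceq2M+C_0P_k,\ \Neg(M+\varrho T)\ne\Neg(M-\varrho T)\big)\le C(k,v,C_0)\,\varrho.
\]
\end{lemma}
\begin{proof}
On this event, $M+\varrho T\preceq(1+2\varrho)(M+2C_0\varrho P_k)$ and $M-\varrho T\succeq(1-2\varrho)(M-2C_0\varrho P_k)$. So the monotone function $s\mapsto\Neg(M+sP_k)$, which has at most $k$ jumps, jumps at some $|s|\le2C_0\varrho$. In law, $M=M'+gP_k$ with an independent Gaussian $g$ of variance $v/k$. Conditioning on $M'$ proves the claim.
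\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume that $J$ is large. Fix $0<\epsilon<a/12$ and $L\le N$. Write $b=b'+b''$, where $b'$ keeps the entries with $j,l\le L$. Let $b_t=b'$ for $t\le1$ and $b_t=b''$ for $1<t\le2$. Realize $B=B_2$, where the entries of $B_t$ are Brownian motions with variance rates $(1+\delta_{jl})(b_t)_{jl}$. For symmetric $T$,
\[
dB\,T\,dB=\Scal_t[T]\,dt,\qquad\Scal_t[T]:=\diag\Big(\sum_l(b_t)_{jl}T_{ll}\Big)_j+b_t\circ T,
\]
where $\circ$ is the entrywise product. The map $\Scal_t$ preserves $\preceq$. For any $T$, the quadratic variation of $\tr(T\,dB)$ has rate at most $2\max(b_t)\norm T_{HS}^2$. We also use that for symmetric $T$ and symmetric $c$ with nonnegative entries,
\begin{equation}\label{eq:schur}
\norm{c\circ T}^2\le\max(c)\,\max_j\sum_lc_{jl}(T^2)_{ll}.
\end{equation}
This is the Cauchy--Schwarz inequality for $\sum x_jc_{jl}T_{jl}x_l$, with first factor $x_j(c_{jl}(T^2)_{ll})^{1/2}$.

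\medskip\noindent\underline{Step 1: A matrix martingale.}
Let $R_t$ solve $dR=R\,dB\,R$ with $R_0=\diag h$. It\^o's formula gives
\begin{equation}\label{eq:inverse}
R_t^{-1}=\diag(1/h)-B_t+\int_0^t\Scal_s[R_s]\,ds.
\end{equation}
So $R_t$ is positive definite as long as it stays bounded. Set $\eta=(1-\theta)/8$ and
\[
Z_t:=I-\int_0^t\diag(b_sh^2+2\eta)\,ds,\qquad Q_t:=R_tZ_tR_t.
\]
By \eqref{eq:data}, $4\eta\preceq Z_t\preceq1$. Let $\Dcal$ be the family of diagonal matrices whose diagonal is a row of $b'$ or of $b''$. The $j$-th rows give matrices $D$ with $\norm D\lesssim(J+j)^{-a}$. Let $\tau$ be the first time at which $\norm{R_t}=J^\epsilon$, or $\tr D(Q_t-Q_0)=\eta$ for some $D\in\Dcal$.

\medskip\noindent\underline{Step 2: With overwhelming probability, $\tau$ is not reached in $[0,2]$.}
Before $\tau$ we have $\tr DR^2\lesssim1$ for all $D\in\Dcal$. Since $Q^2\preceq J^{2\epsilon}R^2$, inequality \eqref{eq:schur} gives $\norm{b_t\circ Q}\le\eta$. Hence
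\[
\Scal_t[Q]\preceq\diag(b_th^2+2\eta)=-\dot Z_t.
\]
It follows that the drift in
\[
dQ=R\big(\Scal_t[Q]+\dot Z_t\big)R\,dt+R\,dB\,Q+Q\,dB\,R
\]
is negative semidefinite. The martingale part of $\tr DQ$ has quadratic variation rate
\[
\lesssim J^{-a}\norm{QDR}_{HS}^2\lesssim J^{4\epsilon-a}\norm D\tr DR^2\lesssim\norm D.
\]
By the exponential martingale inequality, the probability that one of the traces causes the stop is at most $2\sum_j\exp(-c(J+j)^a)$.

Next, for an integer $q>2+2/a$, the drift of $\tr R^q$ is
\[
\frac q2\sum_{i=2}^q\tr\big(R^i\Scal_t[R^{q+2-i}]\big)\le q^2\tr\big(R^q\Scal_t[R^2]\big)\lesssim q^2\tr R^q.
\]
For the first inequality, expand in an eigenbasis of $R$ and use $x^iy^{q+2-i}+x^{q+2-i}y^i\le x^qy^2+x^2y^q$. For the second, use $\Scal_t[R^2]\preceq\Scal_t[Q]/(4\eta)$. Thus $e^{-Cq^2t}\tr R_t^q$, stopped at $\tau$, is a supermartingale. As $\tr R_0^q\le C_qJ$, the norm causes the stop with probability at most $C_qJ^{1-\epsilon q}$. Since $q$ is arbitrary, the claim follows.

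\medskip\noindent\underline{Step 3: Proof of i).}
Before $\tau$, the martingale $\tr D(R_t-R_0)$ has quadratic variation $O(\norm D)$. So with overwhelming probability its absolute value is at most $\norm D^{1/3}$ for all $t$ and all $D\in\Dcal$. We work on this event and on the event of Step 2. Define
\[
\Ecal':=\int_0^1\Scal_t[R_t]\,dt-\diag(b'h),\qquad\Ecal'':=\int_1^2\Scal_t[R_t]\,dt-\diag(b''h).
\]
By \eqref{eq:inverse}, $R_2^{-1}=A+\Ecal'+\Ecal''$. The matrix $R_1^{-1}$ is block diagonal, with leading block $A_L+\Ecal'$. The bound just proved, \eqref{eq:schur} and \eqref{eq:data} give
\begin{equation}\label{eq:errors}
\norm{\Ecal'}\lesssim J^{-a/3},\qquad\norm{\Ecal''}\lesssim(J+L)^{-a/3},\qquad\norm{\Ecal'-P_k\Ecal'P_k}\lesssim k^{-a/3}.
\end{equation}
Since $R_2^{-1}\succeq J^{-\epsilon}$, we obtain $A\succeq\frac12R_2^{-1}$ and $\norm{A^{-1}-R_2}\lesssim J^{2\epsilon-a/3}$. Each entry of $R_t$ has quadratic variation rate at most $2J^{4\epsilon}\max(b_t)$. As $\epsilon$ is arbitrary, this proves i).

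\medskip\noindent\underline{Step 4: Proof of ii).}
Fix $0<\varrho<1/4$ and set $Y'=P_k(Y+\Ecal')P_k$. By \eqref{eq:errors}, if $k$ is large in terms of $J$ and $\varrho$, and $L\ge k$, then
\[
(1+\varrho)A-Y\succeq(1+\tfrac\varrho4)R_2^{-1}-Y',\qquad A_L-Y_L\preceq(1+\tfrac\varrho8)R_1^{-1}-Y',
\]
where the second inequality holds on the first $L$ coordinates. For $s>0$, the number $\Neg(sR_i^{-1}-Y')$ equals the number of eigenvalues greater than $s$ of
\[
(P_kR_iP_k)^{1/2}\,Y'\,(P_kR_iP_k)^{1/2}.
\]
Since $\max(b'')\lesssim L^{-a}$, we have $P_k(R_2-R_1)P_k\to0$ in probability as $L\to\infty$, on our event and uniformly in $N$. So the eigenvalues for $i=1$ and $i=2$ differ by less than $\varrho/8$, except with vanishing probability. This gives the first inequality in
\[
\Neg(A-Y+\varrho A)\le\Neg(A_L-Y_L)\le\Neg(A-Y-\varrho A),
\]
and the second follows in the same way. The number $\Neg(A-Y)$ lies between the same bounds. Finally, $A\succeq\frac12J^{-\epsilon}$ and the decay of $Y$ give $A\preceq2(A-Y)+C_0P_{k_0}$ with $k_0=k_0(J)$. By Lemma~\ref{lem:jump}, the two bounds agree except with probability $C(J)\varrho$. Now let $\varrho\to0$.
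\end{proof}

To apply the theorem to \eqref{eq:H}, choose positive vectors $n,h$ and set $\Theta:=\diag(n/h)^{1/2}$ and $B:=\Theta H\Theta$. Then
\begin{equation}\label{eq:congr}
\Theta(E-H)\Theta=A-Y,\qquad b_{jl}=\frac{n_jS_{jl}n_l}{h_jh_l},\qquad Y_{jj}=\frac{n_j}{h_j}\Big(\frac1{n_j}+(Sn)_j-E\Big).
\end{equation}
The first condition in \eqref{eq:data} becomes $nS(nh)\le\theta h$, and $\Neg(A-Y)$ is the number of eigenvalues of $H$ above $E$.

\section{Proof of Theorem~\ref{thm:TW}}

We use the following special case of the edge universality theorem of \cite{AEKS}; see \cite{LS1} for an earlier version. For a symmetric matrix $V$, let $s_V(\omega):=N^{-1}\tr(\omega-V)^{-1}$.

\begin{theorem}[\cite{AEKS}]\label{thm:deformed}
Let $V=V_N$ be deterministic and real symmetric with $\norm V\le C$. Fix $t>0$, and let $W=(\xi+\xi^T)/\sqrt{2N}$ with $\xi$ as in Theorem~\ref{thm:TW}. Let $E_V$ be the minimum of $\omega+ts_V(\omega)$ over $\omega>\lambda_1(V)$, and suppose that it is attained at $\omega_V\ge\lambda_1(V)+c$ for a fixed $c>0$. Set $\sigma_V=t\,(s_V''(\omega_V)/2)^{1/3}$. Then the variables $\sigma_V^{-1}N^{2/3}(\lambda_j(V+\sqrt tW)-E_V)$, $j\le k$, converge jointly to the GOE Tracy--Widom law.
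\end{theorem}

The condition on $\omega_V$ provides the boundedness of the solution of the matrix Dyson equation near the edge, which is assumed in \cite{AEKS}.

Fix $0<t<\min f$. In both cases of Theorem~\ref{thm:TW} we have $H=V+\sqrt tW$, where $V$ is the ensemble with spectral density $f-t$ and is independent of $W$. In this section, $S$ and $K$ refer to $f-t$, while $m$, $F$ and $E_+$ still refer to $f$.

\medskip\noindent\underline{Step 1: The equation for $V$.}
The function $m$ solves $1/m+Km=\omega_*$ with $\omega_*:=E_+-t\int m$. Let $F_t:=mKm=F-t\,m\langle m,\cdot\rangle$. This operator is compact, so it has a nonnegative unit eigenfunction $\psi$ with eigenvalue $\norm{F_t}$. From $1\ge\langle\psi,F\psi\rangle=\norm{F_t}+t\langle m,\psi\rangle^2$ we get $\norm{F_t}<1$. Thus $h:=(1-F_t)^{-1}m$ is positive and continuous, and $F_th=h-m$.

By the implicit function theorem in $C[0,1]$, there is an analytic family of solutions of $1/m^\omega+Km^\omega=\omega$ for $|\omega-\omega_*|\le2\epsilon$, with $m^{\omega_*}=m$. If $\epsilon$ is small, then $m^\omega K(m^\omega h)\le\theta h$ for some $\theta<1$. Put $s(\omega):=\int m^\omega$. Differentiation gives $s'(\omega_*)=-\langle m,h\rangle$. By Lemma~\ref{lem:norm}, $F$ has a nonnegative eigenfunction $\psi_1$ with eigenvalue $1$. It satisfies $\psi_1=t\langle m,\psi_1\rangle h$, so $t\langle m,h\rangle=1$. Therefore
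\begin{equation}\label{eq:critical}
\omega_*+ts(\omega_*)=E_+,\qquad1+ts'(\omega_*)=0.
\end{equation}

\medskip\noindent\underline{Step 2: The resolvent of $V$.}
The functions $m^\omega$ and $h$ have derivatives $O(1/p)$, so \eqref{eq:riemann} applies to them. Use Theorem~\ref{thm:local} i) and \eqref{eq:congr} with $J=N$, $a=2\gamma$, $n=m^\omega$ and $E=\omega$. Here $\norm Y\lesssim N^{-2\gamma}$. Since $V$ and $-V$ have the same law, we obtain $\norm V\le\omega_*-2\epsilon$ with overwhelming probability. Further, for $|\omega-\omega_*|\le\epsilon$, $z=\omega+i/N$ and $G=(z-V)^{-1}$, the numbers $g_j:=\E G_{jj}$ satisfy $\max_j|g_j-m_j^\omega|\to0$. All moments of $\norm G$ are bounded.

For a deterministic matrix $D$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\operatorname{Var}(\tr DG)\lesssim\sum_{j,l}S_{jl}\,\E|(GDG)_{jl}|^2\lesssim\norm D^2\sum_j\max_lS_{jl}\lesssim\norm D^2.
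\end{equation}
By Gaussian integration by parts,
\[
zg_j-1=\sum_lS_{jl}\,\E\big[G_{ll}G_{jj}+G_{jl}^2\big]=g_j(Sg)_j+O(e_j),
\]
where we used \eqref{eq:var} and $\max_lS_{jl}\lesssim e_j$. By \eqref{eq:riemann}, the vector $(m_j^\omega)$ satisfies the same approximate equation. Hence $d=g-m^\omega$ obeys $d_j=g_jm_j^\omega(Sd)_j+O(e_j)$. Multiply by $h_j/m_j^\omega$ and sum. The symmetry of $S$ gives
\[
\sum_j\frac{h_j|d_j|}{m_j^\omega}\le(\theta+o(1))\sum_j\frac{h_j|d_j|}{m_j^\omega}+O(\log N).
\]
Together with \eqref{eq:var} for $D=I/N$, this shows that $s_V(\omega)-s(\omega)=O(N^{-1}\log N)$ in probability, uniformly in $\omega$.

\medskip\noindent\underline{Step 3: Conclusion.}
With overwhelming probability, the derivatives of $s_V-s$ near $\omega_*$ are bounded. Finite differences therefore give $(s_V-s)'(\omega_*)=O(N^{-1/2}\log N)$ and $(s_V-s)''(\omega_*)\to0$ in probability. The function $\omega+ts_V(\omega)$ is convex above $\lambda_1(V)$, and uniformly convex near $\omega_*$. By \eqref{eq:critical}, in probability,
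\[
\omega_V\to\omega_*,\qquad E_V=E_++O(N^{-1}\log^2N),\qquad\sigma_V\to\sigma:=t\,(s''(\omega_*)/2)^{1/3}>0.
\]
Theorem~\ref{thm:TW} follows from Theorem~\ref{thm:deformed}, applied conditionally on $V$.\qed

\section{Proof of Theorem~\ref{thm:anom}}

Let $f$ be anomalous. By Lemmas~\ref{lem:liouville} and~\ref{lem:norm}, we have $\alpha<\alpha_c$ and $u(p)\sim c_\gamma p^\gamma$. For the whole section we fix
\[
\chi<\beta<\min(1/2,\,3\chi/2).
\]
The idea is as follows. Shifting the energy by $\Delta$ changes $m$, to first order, by the factor $1-\Delta\varphi$. We will see that $\varphi(p)$ grows like $p^{-\chi}$. So the lowest Fourier modes feel a shift of order $a_N$, while the higher modes can be replaced by their deterministic approximation.

\subsection{The response to a shift of the energy}

\begin{lemma}\label{lem:weight}
There are $\theta_0<1$ and a function $h_0\asymp p^{-\beta}$ with $Fh_0\le\theta_0h_0$. In particular, $(1-F)^{-1}p^{-\beta}\lesssim p^{-\beta}$.
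\end{lemma}
\begin{proof}
Choose $\max(\norm F,\Psi(\beta))<\theta_1<\theta_0<1$. By \eqref{eq:mellin} and dominated convergence, $Fp^{-\beta}\le\theta_1p^{-\beta}$ on some interval $(0,p_0)$. The functions $v_k=\sum_{i=0}^k\theta_0^{-i}F^i1$ are bounded in $L^2$ and satisfy $v_k\le1+Fv_k/\theta_0$. By the Cauchy--Schwarz inequality, they are uniformly bounded on $[p_0,1]$. So the finite numbers $M_k=\sup p^\beta v_k$ obey $M_k\le\max(C,1+\theta_1M_k/\theta_0)$, and they are bounded. Thus $v=\lim v_k$ satisfies $v\lesssim p^{-\beta}$ and $Fv=\theta_0(v-1)$. Take $h_0=p^{-\beta}+Cv$ with $C$ large.
\end{proof}

\begin{lemma}\label{lem:phi}
For every $p>0$ we have $\varphi(rp)/\varphi(r)\to p^{-\chi}$ as $r\to0$. Moreover, $|\varphi'|\lesssim\varphi/p$ and
\begin{equation}\label{eq:potter}
\frac{\varphi(p)}{\varphi(r)}\lesssim\max\big((r/p)^\beta,(r/p)^{2\beta/3}\big),\qquad p,r\in(0,1].
\end{equation}
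\end{lemma}
\begin{proof}
We have $\varphi\lesssim h_0$ and $\varphi=m(1+K(m\varphi))$. Since $|m'|\lesssim m/p$ and $|\partial_pf|\lesssim f/p$, the derivative bound follows. Split
\begin{equation}\label{eq:split}
\varphi=F(\varphi1_{(0,r)})+\zeta_r,\qquad\zeta_r:=m+F(\varphi1_{[r,1]}).
\end{equation}
For $p\le r$ we have $\zeta_r(p)\asymp(r/p)^\gamma\zeta_r(r)\le(r/p)^\beta\varphi(r)$. Iterating \eqref{eq:split} on $(0,r)$ and using Lemma~\ref{lem:weight}, we get
\begin{equation}\label{eq:halfpotter}
\varphi(p)\lesssim(r/p)^\beta\varphi(r),\qquad p\le r.
\end{equation}

The functions $\varphi(r\,\cdot)/\varphi(r)$ are precompact as $r\to0$. Let $\psi$ be a limit. Use \eqref{eq:split} with $Tr$ in place of $r$, and let first $r\to0$ and then $T\to\infty$. By \eqref{eq:halfpotter} and dominated convergence, $\psi=F_\infty\psi+\zeta$, where $\zeta(p)\asymp\zeta(1)p^{-\gamma}$. If $\zeta(1)>0$, then $\psi\gtrsim\zeta(1)p^{-\gamma}$ and $F_\infty\psi=\infty$, which is impossible. Hence $\psi=F_\infty\psi$.

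In the variable $\log p$, this is a convolution equation with a strictly positive kernel. By the theorem of Choquet and Deny \cite{De}, its positive solutions are mixtures of the exponentials that solve it. By \eqref{eq:mellin}, $\psi$ is a convex combination of $p^{-\chi}$ and $p^{\chi-1}$. The second function is excluded by \eqref{eq:halfpotter}. So $\varphi$ is regularly varying with index $-\chi$, and \eqref{eq:potter} is Potter's bound \cite[Theorem 1.5.6]{BGT}.
\end{proof}

In particular, $a_N=N^{-\chi+o(1)}$. We also need the size of the exact solution above the edge.

\begin{lemma}\label{lem:mE}
Let $r$ be small, $\Delta=1/\varphi(r)$ and $E=E_++\Delta$. Then $m_E(p)\asymp(p+r)^{-\gamma}$.
\end{lemma}
\begin{proof}
By \eqref{eq:u}, we must show that $u_E(0)\asymp r^\gamma$. The function $d=1-m_E/m$ satisfies $d/(1-d)=\Delta m+Fd$, that is,
\begin{equation}\label{eq:d}
d=\Delta\varphi-(1-F)^{-1}\frac{d^2}{1-d}.
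\end{equation}
So $d\le\Delta\varphi$. By \eqref{eq:potter}, $d\le1/2$ on $[Cr,1]$, which gives $u_E(0)\lesssim r^\gamma$.

It follows that $d^2/(1-d)\le mu_E\lesssim(r/p)^\gamma$ for $p\le Cr$, while $d^2/(1-d)\lesssim(r/p)^{4\beta/3}$ for $p\ge Cr$. Both bounds are $O((r/p)^\beta)$. By \eqref{eq:d} and Lemmas~\ref{lem:weight} and~\ref{lem:phi},
\[
\liminf_{r\to0}d(Tr)\ge T^{-\chi}-CT^{-\beta}>0
\]
for a large fixed $T$. If $u_E(0)=o(r^\gamma)$ along a sequence, then Lemma~\ref{lem:liouville} gives $d(Tr)\to0$, a contradiction.
\end{proof}

\subsection{The hypotheses of the local law}

Fix $\eta\in(0,1)$ with $\theta_2:=(1+\eta)^2\theta_0<1$, and set
\[
a:=\min\big(2\gamma,\ 1-2\beta,\ \beta/3,\ (1-\beta-\gamma)/2\big).
\]

\begin{lemma}\label{lem:apply}
Let $J$ be large and $r=J/N$ small. Suppose that
\[
n(p)\asymp(p+r)^{-\gamma},\qquad|n'|\lesssim n/p,\qquad n\le(1+\eta)m.
\]
Then there is a function $h\asymp(1+p/r)^{-\beta}$ such that the data in \eqref{eq:congr} satisfy \eqref{eq:data} with $\theta=(1+\theta_2)/2$. Moreover, $b_{jj}$ is bounded below in terms of $j$ and $J$, and
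\begin{equation}\label{eq:Y}
Y_{jj}=\frac{n_j}{h_j}\Big(\frac1n+Kn-E\Big)(j/N)+O\big((J+j)^{-a}\big).
\end{equation}
\end{lemma}
\begin{proof}
Set $h=r^\beta(nKn)^kh_0$ with $k=\lceil\beta/\gamma\rceil$. Since $(nKn)h_0\le\theta_2h_0$, we have $nK(nh)\le\theta_2h$. Each application of $nKn$ preserves the order $(r/p)^\beta$ on $[r,1]$. On $(0,r)$ it preserves a constant lower bound, and it improves an upper bound $(r/p)^s$ to $(r/p)^{(s-\gamma)_+}$. So $h\asymp(1+p/r)^{-\beta}$. Also $|h'|\lesssim h/p$.

Apply \eqref{eq:riemann} to $r^\gamma n$ and to $r^\gamma nh$. In both $Y_{jj}$ and $\sum_lb_{jl}h_l^2$, replacing $S$ by $K$ costs
\[
\frac{n_j}{h_j}r^{-\gamma}e_j\asymp J^{-2\gamma}(1+j/J)^{\beta-\gamma}j^{2\gamma-1}\log(2j)\lesssim(J+j)^{-a}.
\]
Finally, for $j\le l$,
\[
b_{jl}\asymp J^{-2\gamma}l^{2\gamma-1}(1+j/J)^{\beta-\gamma}(1+l/J)^{\beta-\gamma}.
\]
This is $O(J^{-2\gamma})$ for $l\le J$, and $O(l^{2\beta-1})$ for $l>J$.
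\end{proof}

\subsection{Convergence of the eigenvalues}

We realize \eqref{eq:H} with the same variables $g_{jl}$ for all $N$ and $f$, and we study
\[
\Ncal_N(x):=\#\{j:\lambda_j>E_++a_Nx\}.
\]
Below, $N$ is always large in terms of $x$ and $J$.

\medskip\noindent\underline{Step 1: An approximate solution on either side of the edge.}
Fix $x\in\R$, and put $\Delta=a_Nx$, $E=E_++\Delta$ and $\tilde n:=m(1-\Delta\varphi)$. Since $K(m\varphi)=u\varphi-1$,
\begin{equation}\label{eq:linear}
K\tilde n=E-u(1+\Delta\varphi).
\end{equation}
Let $J\ge C_1(1+|x|)^{1/\chi}$, $r=J/N$ and $n(p):=\tilde n(\max(p,r))$. By Lemma~\ref{lem:phi}, $|\Delta|\varphi(r)\to|x|J^{-\chi}$. If $C_1$ is large, then $|\Delta|\varphi\le\eta/2$ on $[r,1]$ by \eqref{eq:potter}. Since $m(p)\sim p^{-\gamma}/c_\gamma$, the function $n$ satisfies the assumptions of Lemma~\ref{lem:apply}.

For $p\ge r$, equations \eqref{eq:linear} and \eqref{eq:potter} give
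\[
\Big|\frac1n+Kn-E\Big|=\Big|\frac{u(\Delta\varphi)^2}{1-\Delta\varphi}+K(n-\tilde n)\Big|\lesssim p^\gamma(r/p)^{4\beta/3}+p^{2\gamma-1}r^{1-\gamma}.
\]
For $p<r$ the left side is $O(r^\gamma)$, because $n$ is constant there and $|(Kn)'|\lesssim p^{\gamma-1}$. Since $n/h\asymp r^{-\gamma}(1+p/r)^{\beta-\gamma}$, formula \eqref{eq:Y} yields
\begin{equation}\label{eq:Ydecay}
|Y_{jj}|\lesssim(1+j/J)^{-a},
\end{equation}
with constants independent of $x$ and $J$. So both parts of Theorem~\ref{thm:local} apply.

\medskip\noindent\underline{Step 2: The counting functions converge.}
We have $\Ncal_N(x)=\Neg(A-Y)$. For $L\ge J$, the matrix $A_L-Y_L$ is congruent to
\begin{equation}\label{eq:finite}
N^\gamma\Big(\delta_{ij}\Big(E-\sum_{l>L}S_{jl}\tilde n_l\Big)-H_{ij}\Big)_{i,j\le L},
\end{equation}
which does not depend on $J$. Clearly $N^\gamma H_{ij}$ converges as $N\to\infty$. By \eqref{eq:linear} at $p=1/N$,
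\begin{align*}
E-\sum_{l>L}S_{jl}\tilde n_l={}&(1+x)u(\tfrac1N)+\int_0^{L/N}f(\tfrac1N,q)\tilde n(q)\,dq\\
&+\sum_{l>L}\Big(\int_{(l-1)/N}^{l/N}f(\tfrac1N,q)\tilde n(q)\,dq-S_{jl}\tilde n_l\Big).
\end{align*}
For fixed $L$, the $l$-th term of the sum is $O(N^{-\gamma}l^{\gamma-2})$. Moreover,
\[
N^{-\gamma}\tilde n(q/N)\longrightarrow c_\gamma^{-1}q^{-\gamma}(1-xq^{-\chi}),
\]
with the integrable bound $O(q^{-\gamma-\beta})$ near $0$. By dominated convergence, \eqref{eq:finite} converges to a Gaussian matrix $M_L(x)$ which depends on $f$ only through $\alpha$. Its diagonal entries have densities, so it is almost surely invertible.

Now apply Theorem~\ref{thm:local} ii) and let $J\to\infty$. We obtain
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\Prob\big(\Ncal_N(x)\ne\Neg M_L(x)\big)=0.
\]
Hence $\Neg M_L(x)$ is a Cauchy sequence in probability, and in probability
\begin{equation}\label{eq:limit}
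\lim_{N\to\infty}\Ncal_N(x)=\lim_{L\to\infty}\Neg M_L(x)=:\Ncal(x).
\end{equation}

\medskip\noindent\underline{Step 3: Bounds on $\Ncal$.}
We claim that for all $\epsilon,D>0$, with probability $1-O(x^{-D})$ as $x\to\infty$,
\begin{equation}\label{eq:growth}
\Ncal(x)=0\qquad\text{and}\qquad x^{1/\chi-\epsilon}\le\Ncal(-x)\le x^{1/\chi+\epsilon}.
\end{equation}
For the upper bound, use Step 1 at $-x$ with the smallest allowed $J$. With overwhelming probability $A\succeq J^{-\epsilon}$, and then \eqref{eq:Ydecay} gives $\Neg(A-Y)\lesssim J^{1+\epsilon/a}$. This suffices, as $\epsilon$ is arbitrary.

For the other two claims, let $E=E_++a_Nx$ and choose $r$ with $a_Nx\varphi(r)=1$. Then $J:=Nr\to x^{1/\chi}$. By Lemma~\ref{lem:mE} and \eqref{eq:u}, we can apply Lemma~\ref{lem:apply} to $n=m_E$, and now $\norm Y\lesssim J^{-a}$. By Theorem~\ref{thm:local} i), $E-H$ is positive definite with overwhelming probability, which gives $\Ncal(x)=0$. The same theorem shows that $G(E)=(E-H)^{-1}$ satisfies
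\[
\frac{G_{jj}(E)}{m_E(j/N)}-1\prec J^{-a/3}\quad(j\le J),\qquad\norm{P_JG(E)P_J}\prec r^{-\gamma}.
\]
Let $E'=E_++C_2a_Nx$. By Lemma~\ref{lem:mE}, $m_{E'}\le m_E/4$ on $[0,r]$ if $C_2$ is large. So with overwhelming probability,
\[
\tr P_JG(E')\le\tfrac13\tr P_JG(E),\qquad\tr P_JG(E)\asymp Jr^{-\gamma}.
\]
An eigenvalue $\lambda\le E_+-C_2a_Nx$ satisfies $(E-\lambda)^{-1}\le2(E'-\lambda)^{-1}$. Hence these eigenvalues contribute at most two thirds of $\tr P_JG(E)$. Each of the others contributes at most $\norm{P_JG(E)P_J}$. Thus $J\prec\Ncal_N(-C_2x)$, which completes the proof of \eqref{eq:growth}.

\medskip\noindent\underline{Step 4: The limit process.}
Define $\Lambda_j:=\sup\{x\in\mathbb Q:\Ncal(x)\ge j\}$. By \eqref{eq:growth} and the Borel--Cantelli lemma, almost surely all $\Lambda_j$ are finite and $\Lambda_j=-j^{\chi+o(1)}$. By \eqref{eq:limit}, $a_N^{-1}(\lambda_j-E_+)\to\Lambda_j$ in probability, and the law of $(\Lambda_j)$ depends only on $\alpha$.

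It remains to exclude an atom at a given $x$. Apply Step 1 at $x-1$. Outside an event of probability $O(1/J)$ we have $A\succeq1/J$, and hence $A-Y+CP_k\succeq0$ for some $k=k(J)$. For $M:=N^\gamma(E_++a_Nx-H)$ this means
\[
T:=2N^\gamma a_NI\preceq2M+C(J)P_k.
\]
By Lemma~\ref{lem:jump},
\[
\Prob\big(\Ncal_N(x+2\varrho)\ne\Ncal_N(x-2\varrho)\big)\le C'(J)\varrho+O(1/J).
\]
Letting $N\to\infty$, $\varrho\to0$ and $J\to\infty$ in this order gives $\Prob(\Lambda_j=x)=0$.\qed

\end{document}
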